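# Sampling and Classification with Extrapolation: Super-Polynomial Acceleration on Every Tame Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-and-classification (SAC) algorithms model evolutionary search as a loop that learns a classifier for the good solutions and samples from its positive region. Yu and Qian proved that this loop is super-polynomially faster than uniform search on Sphere functions, provided the classification errors satisfy two conditions. We remove both conditions and the restriction to Sphere functions. Our classifier takes a small cover of the good samples and prolongs the polynomial curves inside it. Using comparisons only, a single algorithm then reaches a sublevel set of volume $p$ in $p^{-o(1)}$ queries on *every* function definable in an o-minimal structure, whereas uniform search needs order $1/p$. The function may be multimodal, degenerate or discontinuous. We show that no algorithm achieves a fixed subpolynomial bound on this class. On continuous subanalytic functions the same algorithm needs only polylogarithmically many queries.

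## 1 Introduction

Evolutionary algorithms are mostly used on objectives about which little is known, so guarantees for broad function classes are particularly valuable. Yu and Qian [1] proposed the sampling-and-learning framework for this purpose. They bounded the probable-absolute-approximate (PAA) query complexity of its classification-based members, the SAC algorithms. Under *error-target independence*, their bound gives a polynomial speedup over uniform search on the Sphere and Spike classes. Adding the *one-side-error* condition gives a super-polynomial speedup on the Sphere class. Learners satisfying these conditions were assumed rather than constructed, and the power of the framework under other conditions was left open.

Later analyses kept assumptions of a similar kind. The bounds in [2, 3] need a small error-target dependence and a small shrinking rate. The bound in [4] assumes that every classifier retains a fixed fraction of the target. Hashimoto, Yadlowsky and Duchi [5] obtain linear convergence for realizable sublevel sets with a bounded disagreement coefficient. The general upper bound for the ranking method of Malherbe and Vayatis [6] is that of uniform search. Outside this framework, optimistic partitioning reaches polylogarithmic complexity when the near-optimality dimension is zero [7, 8], which excludes thin curved valleys. Evolution strategies converge linearly on suitable homogeneous functions [9] and near regular local minima [10].

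This paper shows that no assumption on the classification error is needed. Let $p$ be the volume of the set of solutions with value at most $\alpha^*$. We give one comparison-based algorithm, whose only inputs are the dimension and the failure probability $\delta$, and prove the following.

- On every tame function and for every $\varepsilon>0$, its PAA complexity is $O(p^{-\varepsilon}\ln\frac2\delta)$ (Theorem 2, the main result).
- On every continuous subanalytic function with minimum $0$, its PAA complexity is $\mathrm{polylog}(1/\alpha^*)\ln\frac2\delta$ (Theorem 3).
- The first bound cannot be replaced by any fixed subpolynomial function of $1/p$, even for algorithms that see exact values (Theorem 4).

The constants depend on the function, and only queries are counted. Both upper bounds follow from a general, non-asymptotic bound (Theorem 1).

The difficulty is that the target is too small to appear in the training data, so an accurate classifier can still discard it. Our classifier regrows the discarded part by extrapolation. Its extension operator is a curved version of the dilation of Nazarov, Sodin and Volberg [11, 12]. Its volume bound adapts an argument of Katz and Rogers [13]; Zahl [14, Lemma 2.6] proved a closely related bound for straight tubes. We also use Yomdin–Gromov parametrization [15] and a volume computation familiar from singular learning theory [16].

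Section 2 presents the algorithms and the general bound. Section 3 compares them with uniform search, and Section 4 concludes.

## 2 The Extrapolating Sampling-and-Classification Framework

Let $X=[0,1]^n$ and $f:X\to[0,1]$. We write $|S|$ for the volume of $S$, $D_\alpha=\{x\in X: f(x)\le\alpha\}$, and $p=|D_{\alpha^*}|$, which is assumed positive. A hypothesis is identified with its positive region. All sets and random choices are assumed measurable.

**Definition 1 (PAA Query Complexity [1]).** The PAA query complexity of an algorithm is the number of queries within which it finds a point of $D_{\alpha^*}$ with probability at least $1-\delta$.

**Definition 2 (Tame Function).** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^N$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*. A function is *tame* if its graph is definable in some o-minimal structure.

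Every finite expression built from arithmetic, $\exp$, $\log$, analytic functions restricted to compact boxes, and case distinctions is tame [18]. We use the basic theory from [17]: monotonicity, definable choice, dimension and uniform finiteness.

### 2.1 The Algorithms

A semialgebraic set has *complexity* at most $E$ if it is described by a Boolean formula in polynomial sign conditions whose degrees, counted with repetition, sum to at most $E$. For $E\ge 2n$, let $\mathcal H_E$ be the class of such subsets of $X$.

**Fact 1.**

(a) [19] Apply a fixed first-order formula, possibly with real parameters, to sets of complexity at most $E$. The resulting set has complexity at most $E^C$ and at most $E^C$ connected components, where $C$ depends only on the formula.

(b) [20] The VC-dimension of $\mathcal H_E$ is at most $E^{C(n)}$.

(c) [21] For $h\in\mathcal H_E$, the points of $X$ within distance $r$ of $\partial h$ have volume at most $c_nEr$.

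**Fact 2 ([22]).** For a class of VC-dimension $d$, a sample of $O(\epsilon^{-1}(d\log\frac1\epsilon+\log\frac1\delta))$ independent points is an *$\epsilon$-net* with probability at least $1-\delta$. That is, it meets every member of probability at least $\epsilon$.

Given a degree $k\ge1$ and a length $L>0$, the *extension* of $h\subseteq X$ is
$$h^+=X\cap\{P(s): P \text{ is a polynomial curve of degree}\le k,\ P([0,1])\subseteq h,\ -L\le s\le 1+L\}.$$

**Algorithm 1 (Extrapolating SAC).** The parameters are a class $\mathcal H\subseteq\mathcal H_E$ containing $X$, numbers $k,L,m,T$, and a threshold rule. Set $R_0=X$. For $t=1,\dots,T$:

1. Query $m$ independent uniform points of $R_{t-1}$. Stop if $|R_{t-1}|=0$.
2. Obtain $\alpha_t$ from the threshold rule, and label a sample positive if its value is at most $\alpha_t$.
3. Choose $h_t\in\mathcal H$ covering the positive samples, with volume at most twice the infimum over such covers. If the infimum is zero, choose any cover.
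4. Set $R_t=h_t^+$.

Step 3 is the learner that [1] uses for Spike functions, applied to a richer class. We consider two threshold rules.

Under the *preset rule*, the $\alpha_t$ are fixed in advance. Algorithm 1 is then a SAC algorithm exactly as defined in [1], with classifier $h_t^+$ and balancing parameter $1$.

The *rank rule* has parameters $q$ and $M$, and runs $M$ phases of $M$ iterations each. At the start of a phase, the threshold becomes the $\lceil qm\rceil$-th smallest sample value, as in the cross-entropy method [23]. It stays fixed for the rest of the phase. This rule needs only comparisons.

**Algorithm 2 (Restarts).** For $B=1,2,\dots$, go through all $(k,E,1/q,M,m)\in\{1,\dots,B\}^5$ with $E\ge2n$. For each tuple, run Algorithm 1 independently $\lceil\log_2\frac1\delta\rceil$ times, with the rank rule, $\mathcal H=\mathcal H_E$ and $L=8(kE+1)$. Keep the best point seen.

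We first show that extrapolation costs little volume, however thin or curved $h$ is.

**Lemma 1.** For every $h\in\mathcal H_E$, $\;|h^+|\le (E(L+2))^{C(n,k)}\,|h|$.

*Proof.* Constants here depend only on $n$ and $k$. Let $y=P(s)\in h^+$, and shift the parameter so that the curve passes through $y$ at time $0$. The curve then lies in $h$ on a unit interval inside $[-L-1,L+1]$. This interval contains one of at most $4L+4$ intervals $I=[i/2,(i+1)/2]$ with $i\in\mathbb Z$. So it suffices to bound, for each $I$, the volume of
$$Y=\Big\{y\in X:\ \exists c_1,\dots,c_k\in\mathbb R^n\ \ \forall\tau\in I,\ \ y+\sum\nolimits_{l=1}^k c_l\tau^l\in h\Big\}.$$

Select $c_l(y)$ by definable choice [17, Ch. 6], which is given by a fixed first-order formula. Put $\Phi_\tau(y)=y+\sum_l c_l(y)\tau^l$. The selection is $C^1$ on an open set $Y'\subseteq Y$ of full measure. On $Y'$, let $J(y,\tau)=\det D\Phi_\tau(y)$.

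By Fact 1(a), each fiber of $\Phi_\tau$ has at most $E^C$ components. A point with $J\neq0$ is isolated in its fiber. Since $\Phi_\tau(Y)\subseteq h$ for $\tau\in I$, the area formula gives
$$\int_{Y'}|J(y,\tau)|\,dy\le E^C|h|\qquad(\tau\in I).$$

For fixed $y$, the function $J(y,\cdot)$ is a polynomial of degree at most $nk$ with $J(y,0)=1$. Expand it at an endpoint of $I$. Equivalence of norms on such polynomials gives
$$1\le C(L+2)^{nk}\int_I|J(y,\tau)|\,d\tau .$$
Integrating over $Y'$ yields $|Y|\le C(L+2)^{nk}E^C|h|$. ∎

### 2.2 A General Upper Bound

Let $v(\alpha)=\inf\{|h|:h\in\mathcal H,\ h\supseteq D_\alpha\}$. This function is nondecreasing, with $v(\alpha)\ge|D_\alpha|$ and $v(\infty)=1$. The next condition says that a thick bundle of nearly polynomial paths leads to the target. It does not involve the learner's errors, and Section 3 verifies it for every tame function.

**Condition 1 (Funnel).** A *$(k,M,\kappa,\eta)$-funnel*, where $\kappa\ge1$, consists of:

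- levels $\infty=\beta_0>\beta_1\ge\dots\ge\beta_M$ with $\beta_M\le\alpha^*$;
- positive numbers $w_j\ge v(\beta_{j-1})/\kappa$ for $1\le j\le M$;
- jointly distributed random arcs $\gamma_1,\dots,\gamma_M:[0,1]\to X$.

They must satisfy the following.

(a) The arc $\gamma_j$ lies in $D_{\beta_j}$.

(b) For an independent uniform $\sigma\in[0,1]$ and every set $S$, $\Pr(\gamma_j(\sigma)\in S)\le|S|/w_j$.

(c) For each $j<M$ and each realization, there is a polynomial curve $P$ of degree at most $k$ such that $\|\gamma_j-P\|\le\eta w_j$ on $[0,1]$, and every point of $\gamma_{j+1}$ is within $\eta w_j$ of $P([0,2])$.

Write $\mathrm{miss}_j(R)$ for the probability that $\gamma_j$ is not contained in $R$.

**Lemma 2.** Let $L=8(kE+1)$, $h\in\mathcal H_E$, $R\subseteq X$ and $j<M$. Then both $\mathrm{miss}_j(h^+)$ and $\mathrm{miss}_{j+1}(h^+)$ are at most
$$\mathrm{miss}_j(R)+\frac{2\,|(R\cap D_{\beta_j})\setminus h|}{w_j}+4c_nE\eta .$$

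*Proof.* Put $r=\eta w_j$. Let $h^\circ$ be the set of points of $h$ at distance more than $2r$ from $\partial h$, and let $S=(R\cap D_{\beta_j})\setminus h^\circ$. Fact 1(c) gives $|S|\le|(R\cap D_{\beta_j})\setminus h|+2c_nEr$. By (b) and Markov's inequality, $\gamma_j$ spends more than half of its time in $S$ with probability at most $2|S|/w_j$.

Consider a realization in which this does not happen and $\gamma_j$ lies in $R$. Then $\gamma_j$ spends at least half of its time in $h^\circ$. It remains to show that every point $y$ of $\gamma_j$ or $\gamma_{j+1}$ belongs to $h^+$.

By (c), $\|y-P(s)\|\le r$ for some $s\in[0,2]$. The curve $\tilde P=P+y-P(s)$ is within $2r$ of $\gamma_j$ on $[0,1]$, so it spends at least half of that interval in $h$. Compose the polynomials describing $h$ with $\tilde P$. Those that do not vanish identically have at most $kE$ roots in total, and membership in $h$ is constant between consecutive roots. Hence $\tilde P$ maps a closed subinterval of length $1/(4(kE+1))=2/L$ into $h$. The parameter $s$ is within distance $2$ of this subinterval. Rescaling the subinterval to $[0,1]$ shows that $y=\tilde P(s)\in h^+$. ∎

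**Theorem 1.** Let $\mathcal H\subseteq\mathcal H_E$ have VC-dimension at most $d$, where $d\geq1$. Let $L=8(kE+1)$, and let $K\ge1$ satisfy $|h^+|\le K|h|$ on $\mathcal H$. Suppose that $f$ has a $(k,M,\kappa,\eta)$-funnel. Run Algorithm 1 with either

- the preset rule $\alpha_t=\beta_t$, with $T=M$ and $\Lambda=2K\kappa$; or
- the rank rule, with $q\le1/(8K\kappa)$, $T=M^2$ and $\Lambda=8K\kappa^2/q$.

If $\eta\le1/(16c_nET)$ and $m\ge C\Lambda T\big(d\log(\Lambda T)+\log\frac{2T}\delta\big)$ for an absolute constant $C$, then the PAA query complexity is at most $mT$.

*Proof.* **Good samples.** Put $\epsilon=1/(8\Lambda T)$. The sets $D_\alpha$ form a chain, so the sets $D_\alpha\setminus h$ with $h\in\mathcal H\cup\{\emptyset\}$ form a class of VC-dimension $O(d)$. Condition on the past and write $R=R_{t-1}$. By Fact 2, with probability at least $1-\delta/(2T)$, the sample is an $\epsilon$-net for this class under the uniform distribution on $R$.

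Under the rank rule, let $\alpha'$ be the $\lceil qm\rceil$-th smallest sample value. Apply the Chernoff bounds to the number of values strictly below the $(q/2)$-quantile, and to the number of values at most the $2q$-quantile. With probability at least $1-2e^{-qm/6}\ge1-\delta/(2T)$,
$$|R\cap D_{\alpha'}|\ge q|R|/2,\qquad\text{and}\qquad \alpha'\le\beta\ \text{ whenever }\ |R\cap D_\beta|\ge2q|R|. \tag{1}$$
With probability at least $1-\delta$, these events hold in all iterations. Assume that they do.

**One iteration.** Say that $R_t$ *holds* the index $j$ if $\mathrm{miss}_j(R_t)\le t/(2T)$. Thus $R_0$ holds every index. Say that $j$ is *visible* in $R$ if $|R|\le\Lambda w_j$. Suppose that $j$ is held by and visible in $R=R_{t-1}$. We claim:

- **(A)** $|R\cap D_{\beta_j}|\ge w_j/2$, and the sample meets $D_{\beta_j}$. In particular, the algorithm succeeds if $j=M$.
- **(B)** If $j<M$ and $\beta_j\le\alpha_t$, then $R_t$ holds $j$ and $j+1$, and $|R_t|\le2Kv(\alpha_t)$.

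For (A), the point $\gamma_j(\sigma)$ lies in $R\cap D_{\beta_j}$ with probability at least $1/2$. So (b) gives $|R\cap D_{\beta_j}|\ge w_j/2\ge\epsilon|R|$.

For (B), let $h\in\mathcal H$ be any cover of the positive samples. The sample misses $D_{\alpha_t}\setminus h$, so
$$|(R\cap D_{\beta_j})\setminus h|\le\epsilon|R|\le w_j/(8T).$$
By Lemma 2, the miss probabilities of $j$ and $j+1$ in $h^+$ exceed $\mathrm{miss}_j(R)$ by at most $1/(2T)$. Also $|h|\ge w_j/4$, so the infimum in Step 3 is positive. That infimum is at most $v(\alpha_t)$, which gives the volume bound.

**Preset rule.** By induction and (B), $R_{t-1}$ holds $t$ and $|R_{t-1}|\le2Kv(\beta_{t-1})\le\Lambda w_t$. By (A), iteration $M$ succeeds.

**Rank rule.** A threshold is a sampled value, so we may assume that all thresholds exceed $\alpha^*$. Put $G=4\kappa/q$. For $\alpha>\alpha^*$, define a window $W(\alpha)=\{a,\dots,b\}$ as follows:

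- $a$ is the least index with $\beta_a<\alpha$;
- $b$ is the least index with $v(\beta_b)<v(\alpha)/G$, or $M$ if there is none.

Then $1\le a\le b$ and $w_a\ge v(\alpha)/\kappa$. Every $j\in W(\alpha)$ has $w_j\ge v(\alpha)/(G\kappa)$, so it is visible in any region of volume at most $2Kv(\alpha)$.

We prove the following invariant. Until the algorithm succeeds, a phase with threshold $\alpha$ ends with a region $R$ that holds all of $W(\alpha)$ and satisfies $|R|\le2Kv(\alpha)$. This is true before the first phase, with $\alpha=\infty$.

Consider the first iteration of the next phase. If $b=M$, it succeeds by (A). Otherwise, (A) gives
$$|R|\ \ge\ |R\cap D_{\beta_a}|\ \ge\ v(\alpha)/(2\kappa)\ \ge\ 2q|R|.$$
By (1), the new threshold satisfies $\alpha'\le\beta_a$ and
$$|D_{\alpha'}|\ge q|R|/2\ge v(\alpha)/G>v(\beta_b)\ge|D_{\beta_b}|.$$
Hence $\beta_b<\alpha'\le\beta_a$, so the first index $a'$ of $W(\alpha')$ satisfies $a<a'\le b$.

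Now (B) applies to $a'$. The next region holds $a'$ and has volume at most $2Kv(\alpha')$. Each further iteration either succeeds, or keeps the volume bound and the held indices of $W(\alpha')$ and adds the next index. The window has at most $M$ indices, so the invariant is restored by the end of the phase.

The first index of the window increases in every unsuccessful phase. Therefore $M$ phases suffice. ∎

**Corollary 1.** Suppose that the hypotheses of Theorem 1 on $f$, $K$, $d$ and $\eta$ hold with $\mathcal H=\mathcal H_E$ and $T=M^2$. Then Algorithm 2 has PAA query complexity at most $(kEKdM\kappa)^{C}\ln\frac2\delta$, for an absolute constant $C$. For every $f$, its complexity is also $O_n(p^{-9}\ln\frac2\delta)$.

*Proof.* The stages up to $B$ use at most $B^9\lceil\log_2\frac1\delta\rceil$ queries. It therefore suffices to reach a tuple that succeeds with probability at least $1/2$. For the first bound, apply Theorem 1 with failure probability $1/2$ and $1/q=\lceil8K\kappa\rceil$. For the second, a first batch of $\lceil1/p\rceil$ points is enough. ∎

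## 3 Extrapolating SAC Algorithms v.s. Uniform Search

For $p,\delta\le1/2$, uniform search has PAA query complexity $\Theta(p^{-1}\ln\frac1\delta)$. We now construct funnels whose parameters are far smaller than $1/p$. In Sections 3.1 and 3.2, the constants $c,C>0$ may depend on $f$, $n$ and the chosen degrees, but not on $\alpha^*$ or $\delta$. By the second bound of Corollary 1, we may always assume that $p$ is smaller than such a constant.

### 3.1 A Super-Polynomial Acceleration on All Tame Functions

**Fact 3 ([15]).** Fix a definable family of subsets of a bounded box and an integer $k$. Every nonempty member $S$ is the union of the images of at most $C$ definable $C^{k+1}$ maps on $(0,1)^{\dim S}$, whose derivatives up to order $k+1$ are bounded by $C$. The constant depends only on the family and $k$.

A *$k$-patch* is a polynomial map $\omega:X\to\mathbb R^n$ of degree at most $k$.

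**Lemma 3.** Fix a definable family of subsets of $X$ and an integer $k\ge1$. For every nonempty member $S$:

(i) for $r>0$, the points of $X$ within distance $r$ of $\partial S$ have volume at most $Cr$;

(ii) for $0<r\le1$, the set $S$ is within Hausdorff distance $r$ of the union of the images of at most $Cr^{-n/k}$ $k$-patches.

*Proof.* The boundaries form a definable family of dimension at most $n-1$. By Fact 3, for $r\le1$ each boundary is covered by $Cr^{1-n}$ balls of radius $r$. This proves (i), the case $r>1$ being trivial.

For (ii), cut the domain of each map in Fact 3 into cubes of side about $cr^{1/k}$. On each cube, replace the map by its Taylor polynomial of degree $k$, which has error at most $r$. Rescale the cube to $X$, adding dummy variables if necessary. ∎

For tame $f$, we measure the largest patch inside a sublevel set by
$$V(\alpha)=\sup\Big\{\min_X|\det D\omega| : \omega\text{ is a $k$-patch with }\omega(X)\subseteq D_\alpha\Big\}.$$
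Unlike the volume $|D_\alpha|$, this function is always definable. By Bézout's theorem, a point has at most $k^n$ nondegenerate preimages under a $k$-patch. So for $z$ uniform in $X$, the area formula gives
$$\Pr(\omega(z)\in S)\le k^n|S|\big/\min_X|\det D\omega|. \tag{2}$$
In particular, $V\le k^n$.

**Lemma 4.** If $k\ge2n$ and $|D_\alpha|>0$, then $V(\alpha)\ge c\,|D_\alpha|^{1+2n/k}$, with $c$ independent of $\alpha$.

*Proof.* Put $u=|D_\alpha|$. Let $S$ be the set of points of $D_\alpha$ at distance more than $c_1u$ from $\partial D_\alpha$. By Lemma 3(i), $|S|\ge u/2$ when $c_1$ is small. These sets belong to one definable family, parametrized by the level and the distance.

Apply Lemma 3(ii) to $S$ with $r=c_2u^2$, where $c_2<c_1$. The resulting patches $\omega_i$ map into $D_\alpha$, and the $r$-neighborhoods of their images cover $S$. Images of $k$-patches also form a definable family, so Lemma 3(i) gives
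$$u/2\le Cr^{-n/k}\big(\max_i|\omega_i(X)|+Cr\big).$$
We have $r^{1-n/k}\le\sqrt{c_2}\,u$. For small $c_2$, some patch therefore satisfies
$$\max_X|\det D\omega_i|\ge|\omega_i(X)|\ge cu^{1+2n/k}.$$

The determinant is a polynomial of bounded degree, so its gradient on $X$ is at most a constant times its maximum absolute value. Its absolute value thus stays above half of that maximum on a subcube of constant side. Restrict $\omega_i$ to this subcube and rescale. ∎

**Theorem 2.** For every tame $f$ and every $\varepsilon>0$, there is a constant $C(f,\varepsilon)$ such that, for all $\alpha^*$ and $\delta$, the PAA query complexity of Algorithm 2 is at most
$$C(f,\varepsilon)\;p^{-\varepsilon}\,\ln\frac2\delta .$$

*Proof.* Fix $k\ge\max\{2n,9\}$. Let $\alpha_\infty=\inf\{\alpha:|D_\alpha|>0\}$. If $|D_{\alpha_\infty}|>0$, then $p$ is bounded below and we are done. So assume $|D_{\alpha_\infty}|=0$. Then $\alpha^*>\alpha_\infty$.

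**The hypothesis class.** Let $k'$ be a second degree. For $\alpha\ge\alpha^*$, apply Lemma 3(ii) to $D_\alpha$ with degree $k'$ and $r=p$. Let $h$ be the set of points of $X$ within distance $r$ of the images of the patches. It contains $D_\alpha$ and has complexity at most $E=\lceil Cp^{-n/k'}\rceil$. By Lemma 3(i), $|h|\le|D_\alpha|+Cp$. For $\mathcal H=\mathcal H_E$, we therefore have
$$v(\alpha)\le C|D_\alpha|\qquad(\alpha\ge\alpha^*). \tag{3}$$
By Lemma 1 and Fact 1(b), we can take $K,d\le E^{C(n,k)}$. This exponent does not depend on $k'$. Choose $k'$ so large that $E,K,d\le Cp^{-1/k}$.

**A smooth path of patches.** By definable choice, select for each $\alpha\in(\alpha_\infty,1]$ a $k$-patch $\omega_\alpha$ into $D_\alpha$ with $\min_X|\det D\omega_\alpha|\ge V(\alpha)/2$. Identify a patch with its coefficient vector. These vectors are bounded, because the patches map into $X$.

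Apply Fact 3 to the bounded one-dimensional set $\{(\alpha,\omega_\alpha,V(\alpha)^{1/k})\}$. For one of the finitely many maps, the first coordinate tends to $\alpha_\infty$ at an end of $(0,1)$. By the monotonicity theorem, it is strictly monotone near that end. After an affine change of variable, we obtain a continuous increasing function $\phi$ on $(0,1]$ such that:

- $\phi(0^+)=\alpha_\infty$;
- $\tau\mapsto\omega_{\phi(\tau)}$ has bounded derivatives up to order $k+1$;
- $\tau\mapsto V(\phi(\tau))^{1/k}$ is Lipschitz.

The function $\phi$ does not depend on $\alpha^*$. For small $p$, we have $\alpha^*=\phi(\tau^*)$ for some $\tau^*\in(0,1)$.

**The funnel.** Put
$$M=\lceil p^{-4/k}\rceil+1,\qquad \Delta=\frac{1-\tau^*}{M-1}\le p^{4/k},\qquad \tau_j=1-(j-1)\Delta,\qquad \beta_j=\phi(\tau_j).$$
Draw a single uniform point $z\in X$. Set $\gamma_j(\sigma)=\omega_{\phi(\tau_j-\sigma\Delta)}(z)$ for $j<M$, and let $\gamma_M$ be the constant arc at $\omega_{\alpha^*}(z)$. Property (a) holds because $\phi$ is increasing.

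Let $V_j=V(\beta_j)$. Lemma 4 gives $V_j\ge cp^2$, so $\Delta\le CV_j^{1/k}$. The Lipschitz property then gives $V_j\le V_{j-1}\le CV_j$ for $j\ge2$. By (2) and the monotonicity of $V$, property (b) holds with $w_j=cV_j$.

For $j\ge2$, (3) and Lemma 4 give
$$v(\beta_{j-1})\le C|D_{\beta_{j-1}}|\le Cp^{-2n/k}V_{j-1}\le Cp^{-2n/k}w_j .$$
Since $w_1$ is a positive constant, we can take $\kappa=Cp^{-2n/k}$.

For (c), let $P$ be the Taylor polynomial of $\gamma_j$ of degree $k$ at $\sigma=0$. The arc $\gamma_{j+1}$ is either the continuation of $\gamma_j$ to $\sigma\in[1,2]$ or its endpoint. The error on both arcs is at most $C\Delta^{k+1}\le Cp^4\le Cp^2w_j$. So we can take $\eta=Cp^2$. Because $EM^2\le Cp^{-9/k}$, the requirement $\eta\le1/(16c_nEM^2)$ holds for small $p$.

Corollary 1 now gives complexity $Cp^{-C_0n/k}\ln\frac2\delta$ with an absolute constant $C_0$. Take $k\ge C_0n/\varepsilon$. ∎

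Thus, at any fixed confidence, the cost of uniform search eventually exceeds every power of the cost of Algorithm 2 as $p\to0$. The same holds for every strictly increasing transformation of a tame function, because only comparisons are used.

### 3.2 A Polylogarithmic Bound on Subanalytic Functions

A continuous function on $X$ is *subanalytic* if it is definable in the o-minimal structure generated by the restricted analytic functions. Examples include the Sphere, Spike, Rosenbrock, Rastrigin and Ackley functions. For this class, resolution of singularities gives a much shorter funnel.

**Fact 4.**

(a) [24, Theorem 0.1] A compact subanalytic set of dimension $n$ is the image of a compact $n$-dimensional analytic manifold under an analytic map.

(b) [25; 16, Theorem 2.3] Let $F$ be analytic and not identically zero near a point of $\mathbb R^n$. Some neighborhood of the point is the image of an $n$-dimensional analytic manifold under a proper analytic map $\varphi$ with the following property. In suitable coordinates around each point, $F\circ\varphi$ and $\det D\varphi$ are monomials times nonvanishing analytic functions.

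**Lemma 5.** Let $f$ be continuous and subanalytic with $|D_0|=0$. Then $X$ is covered by the images of finitely many charts $\pi:[-1,1]^n\to X$, each given by a power series converging absolutely on $[-2,2]^n$. Each chart has exponent vectors $a,b\in\mathbb Z_{\ge0}^n$ such that, up to constant factors,
$$f(\pi(u))\asymp|u^a|,\qquad|\det D\pi(u)|\asymp|u^b|.$$

*Proof.* Apply Fact 4(a) to the graph of $f$. This gives an analytic map $\pi_0$ onto $X$ for which $f\circ\pi_0$ is analytic. Discard the components on which $\pi_0$ has rank less than $n$ everywhere, since their images are null. On the other components, $(f\circ\pi_0)\det D\pi_0$ is not identically zero in any coordinate neighborhood, because $|D_0|=0$.

Apply Fact 4(b) to this product, and put $\pi=\pi_0\circ\varphi$. By unique factorization of convergent power series, each factor of the product becomes a monomial times a nonvanishing function. By the chain rule, so does $\det D\pi$. By compactness and properness, finitely many small coordinate cubes suffice. Rescale them to $[-1,1]^n$. Their images form a closed subset of $X$ of full measure, which must be all of $X$. ∎

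**Theorem 3.** Let $f$ be continuous and subanalytic with minimum $0$. There is a constant $C=C(f)$ such that, for all $\alpha^*\in(0,1]$ and all $\delta$, the PAA query complexity of Algorithm 2 is at most
$$C\Big(\log_2\frac4{\alpha^*}\Big)^{C}\ln\frac2\delta .$$

*Proof.* We may assume $|D_0|=0$, since otherwise $p$ is bounded below. Put $\ell=\log_2(4/\alpha^*)$. Let $\rho$ be the minimum of $(b_i+1)/a_i$ over all charts and all $i$ with $a_i>0$. Such a pair exists because $f$ vanishes somewhere.

**Volumes.** Give a chart's domain the probability density proportional to $|u^b|$. The variables $-a_i\ln|u_i|$ with $a_i>0$ are then independent exponentials with rates at least $\rho$. Their sum exceeds $y\ge0$ with probability at most $e^{-\rho y}(1+\rho y)^{n-1}$. Summing over the charts gives
$$|D_\beta|\le C\beta^\rho\ell^{\,n-1}\qquad(\beta\ge\alpha^*).$$

**The hypothesis class.** For a large constant $C_1$, the union of the sets $\pi(\{|u^a|\le C_1\beta\})$ lies between $D_\beta$ and $D_{C_1^2\beta}$. Replace each $\pi$ by a Taylor polynomial of degree $O(\ell)$ with error at most $r=(\alpha^*)^\rho$. Let $h$ be the set of points of $X$ within distance $r$ of the resulting union.

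Then $h$ contains $D_\beta$ and lies within distance $2r$ of $D_{C_1^2\beta}$. By Fact 1(a), its complexity is at most $E=\lceil\ell^{\,C}\rceil$. For $\mathcal H=\mathcal H_E$, Lemma 3(i) gives
$$v(\beta)\le C\beta^\rho\ell^{\,n-1}\qquad(\beta\ge\alpha^*). \tag{4}$$

**The funnel.** Choose a chart attaining $\rho$, with the minimizing coordinate first. Draw $z$ uniformly from $[1/2,1]^{n-1}$. For a number $s_1\le1$ to be fixed below, put
$$s_j=2^{1-j}s_1,\qquad \gamma_j(\sigma)=\pi\big(s_j(1-\sigma/2),z\big),\qquad \beta_j=Cs_j^{a_1}.$$
Property (a) follows from Lemma 5. Let $M$ be the first index with $\beta_M\le\alpha^*$. Then $M\le M_0$ for some $M_0=O(\ell)$ that does not depend on $s_1$.

The Jacobian of $(\sigma,z)\mapsto\gamma_j(\sigma)$ is at least $cs_j^{b_1+1}$ in absolute value. By uniform finiteness, the fibers of $\pi$ have boundedly many isolated points. So the area formula gives (b) with $w_j=cs_j^{b_1+1}$.

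Take $k=b_1+1$. Let $P(\sigma)$ be the degree-$k$ Taylor polynomial of $s\mapsto\pi(s,z)$ at $0$, evaluated at $s=s_j(1-\sigma/2)$. Its error for $\sigma\in[0,2]$ is at most $Cs_j^{b_1+2}$. Hence (c) holds with $\eta=Cs_1$. The choice $s_1=c/(EM_0^2)$ meets the requirement on $\eta$.

For $2\le j\le M$, (4) gives $v(\beta_{j-1})\le C\ell^{\,n-1}w_j$. Also $1/w_1\le\ell^{\,C}$. So $\kappa\le\ell^{\,C}$. Finally, $K,d\le\ell^{\,C}$ by Lemma 1 and Fact 1(b), and Corollary 1 applies. ∎

By the preset case of Theorem 1, the bounds of Theorems 2 and 3 are also attained by SAC algorithms in the exact sense of [1], with parameters depending on $f$.

**On the Sphere and Spike Function Classes.** The Sphere bound of [1] is also polynomial in $n$. Extrapolation recovers this feature without the two conditions. The bound below is weaker than the known one for evolution strategies on the Sphere [26]; its purpose is to supply an explicit learner. We need only one property of these classes. The set $D_\alpha$ is the intersection of the cube with a ball around the minimizer, of radius $\sqrt{n\alpha}$ for Sphere functions, and of radius $\alpha\sqrt n$ for Spike functions when $\alpha<1/20$.

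**Proposition 1.** Let $\mathcal H$ consist of the intersections of balls with $X$, and let $k=1$ and $L=1/(n(n+1))$. With preset thresholds, Algorithm 1 achieves PAA query complexity $\mathrm{poly}(n,\log\frac1{\alpha^*},\log\frac1\delta)$ on the Sphere class. The same holds on the Spike class after a first batch of $25^n\,\mathrm{poly}(n,\log\frac1\delta)$ points.

*Proof.* For convex $h$, we have $h^+=X\cap((1+L)h-Lh)$. If the centroid of $h$ is the origin, then $-h\subseteq nh$. Hence $|h^+|\le(1+1/n)^n|h|\le e|h|$. The dilation inequality [11; 12, Corollary 2] states that $\nu(X\setminus h^+)\le\nu(X\setminus h)^{1+L}$ for the uniform distribution $\nu$ on any convex body in $X$.

Take $\alpha_1=1$ for Sphere functions and $\alpha_1=1/25$ for Spike functions, and put $\alpha_{t+1}=2^{-L/n}\alpha_t$. Scaling about the minimizer shows that $|D_{\alpha_{t+1}}|\ge2^{-L}|D_{\alpha_t}|$. It also shows that $|D_{\alpha_1}|\ge25^{-n}$ in the Spike case.

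We show that $h_t$ misses at most a quarter of $D_{\alpha_t}$. For $t=1$, this follows from Fact 2. Suppose it holds for $t$. Then $R_t$ misses a fraction of $D_{\alpha_{t+1}}$ that is at most
$$2^L4^{-1-L}\le 1/4-L/8.$$
Moreover, $|R_t|\le4e|D_{\alpha_{t+1}}|$. If the next sample is an $(L/100)$-net, then it meets $D_{\alpha_{t+1}}$, and $h_{t+1}$ loses a further fraction of at most $4eL/100<L/8$.

The threshold reaches $\alpha^*$ after $O(n^3\log\frac2{\alpha^*})$ iterations. Fact 2 and a union bound complete the proof. ∎

For comparison, the conditional Spike bound in [1] grows as $(1/\alpha^*)^{n-1/2}$.

### 3.3 A Limit of the Acceleration

We now show that Theorem 3 does not extend to all tame functions, and that the form of Theorem 2 is optimal.

**Fact 5.** For a Baire-generic $C^\infty$ function $g$, the restriction of $g$ to $[0,1]$ is definable in an o-minimal structure [27]. Every o-minimal structure remains o-minimal when $\exp$ is added [28].

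**Theorem 4.** Let $\Psi(p)\ge1$ satisfy $\Psi(p)=p^{-o(1)}$ as $p\to0$. Consider any randomized algorithm, which may know $\alpha^*$ and see exact values. There are a tame $f$ on $[0,1]^2$ and levels $\alpha^*$ with $p\to0$ at which the algorithm succeeds within $\Psi(p)$ queries with probability less than $1/2$.

*Proof.* Let $\psi(x)=e^{-1/x}/4$, with $\psi(0)=0$. Let $\mathcal G$ be the Baire space of functions $g\in C^\infty[0,1]$ with $1/4<g<3/4$. Define
$$f_g(x,y)=\begin{cases}x,&|y-g(x)|\le\psi(x),\\ 1,&\text{otherwise.}\end{cases}$$
For $\alpha^*<1$, the volume $p=2\int_0^{\alpha^*}\psi=e^{-(1+o(1))/\alpha^*}$ does not depend on $g$.

Let $\mathcal G_i$ be the set of $g$ for which the success probability is below $1/2$ at some level $\alpha^*<1/i$. By Fact 5 and Baire's theorem, it suffices to show that each $\mathcal G_i$ has dense interior. So fix $g_0\in\mathcal G$ and a $C^r$-neighborhood of it, with $r\ge1$.

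**A random corridor.** For small $\alpha^*$, put
$$N=\lceil\Psi(p)\rceil,\qquad \Delta=\frac{\alpha^*}{N+1},\qquad x_t=2\alpha^*-t\Delta .$$
Let $\chi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Draw $\xi_0,\dots,\xi_N$ independently and uniformly from $[0,\Delta^{r+1}]$, and set
$$g(x)=g_0(x)+\xi_0+\sum_{t=1}^N\xi_t\,\chi\Big(\frac{x-x_t}\Delta\Big).$$
The derivatives of the summands are nonzero on disjoint intervals. So $\|g-g_0\|_{C^r}=O(\Delta)$, and $g$ lies in the given neighborhood when $\alpha^*$ is small.

**The success probability.** Consider a modified oracle that answers the $t$-th query $(x,y)$ with $1$ if $x<x_t$, and truthfully otherwise. On $[x_t,1]$, the function $g$ depends only on $\xi_0,\dots,\xi_t$. Under this oracle, the $t$-th query therefore depends only on $\xi_0,\dots,\xi_{t-1}$ and the algorithm's random seed.

If $x<x_t$, then $\xi_t$ enters $g(x)$ with coefficient $1$. So the answer is false with probability at most $2\psi(2\alpha^*)/\Delta^{r+1}$. If no answer is false, the run coincides with the true run, and no query lies in $D_{\alpha^*}$ because $\alpha^*<x_N$. The success probability, averaged over $g$, is thus at most
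$$2N\psi(2\alpha^*)\Delta^{-r-1}=p^{1/2+o(1)},$$
which is below $1/2$ for small $\alpha^*$.

**Stability.** Every query has at most two possible answers. For a fixed seed, the possible first $N$ queries therefore form a finite set that does not depend on $g$. Because of $\xi_0$, almost surely none of these points lies on the curves $y=g(x)\pm\psi(x)$.

By Fubini's theorem, some $g$ has this property for almost every seed and also has success probability below $1/2$. By dominated convergence, the success probability is continuous at this $g$. Hence $g$ is an interior point of $\mathcal G_i$. ∎

## 4 Discussions and Conclusions

The two conditions of [1] serve to keep the positive region small and to keep the target inside it. In Algorithm 1, the small cover and Lemma 1 keep the region small. The target itself may be lost, but Lemma 2 preserves and prolongs the paths that lead to it. This gives a super-polynomial speedup on every tame function, and Theorem 4 shows that no fixed subpolynomial rate holds on the whole class.

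The results have limits. The constants must depend on $f$: a function that is $0$ on an unknown cube of side $r$ and $1$ elsewhere is tame, and it requires $\Omega(r^{-n})$ queries. We have bounded queries only, and finding a small semialgebraic cover or sampling from its extension may be computationally expensive. The exponent in Theorem 3 depends on $f$ and is not claimed to be optimal. It remains open whether a SAC algorithm attains $O(\log\frac1{\alpha^*})$ on every continuous subanalytic function.
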